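# Decentralized state inference and fault diagnosis/prediction in finite-state automata: a short proof of PSPACE-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-state automaton watched by several local observers, whose number is part of the input. Zhang gave PSPACE algorithms for co-detectability, co-diagnosability and co-predictability of such systems, together with a coNP lower bound for the first property and a PSPACE lower bound for the third. We give a shorter proof of a stronger statement: with Zhang's definitions, all three problems are PSPACE-complete. The upper bounds hold for arbitrary automata. They follow by storing the observers' state estimates and showing that only one value of the delay has to be tested. The lower bounds follow from a single reduction, which produces a deterministic, deadlock-free automaton. In particular, the gap between coNP and PSPACE for co-detectability is closed.

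**Keywords** Discrete-event system · Finite-state automaton · Co-detectability · Co-diagnosability · Co-predictability · Complexity

## 1 Background

### 1.1 State inference

An observer of a partially observed discrete-event system usually knows only a set of possible current states. Strong detectability [13] requires this set to be a singleton once enough outputs have been seen. Zhang [15] introduced the decentralized version studied here, called *co-detectability*. There are several observers, and on each infinite run at least one of them must succeed. The successful observer may depend on the run, but the delay may not.

### 1.2 Fault diagnosis/prediction

Similar questions can be asked about events. Diagnosability [11] requires a fault to be recognized within a bounded number of steps after it happens. Predictability [4] requires it to be announced beforehand. The versions in which one of several observers has to succeed are *co-diagnosability* [3] and *co-predictability* [8].

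### 1.3 Literature review and the idea of the proof

Cassez [1] proved that co-diagnosability is PSPACE-complete for deadlock-free automata. Zhang [15] treated all three properties, allowing deadlocks and unobservable cycles, and that paper is the closest to this one. All references to its statements are to the arXiv version of January 2020.

Co-detectability is the hardest case in [15]. The argument there extends a concurrent composition by a marker state, lifts runs to this extension, and repeatedly rewrites a walk until the cycles belonging to different observers no longer overlap. The two lower bounds use two intersection problems, each with its own normal form and reduction.

Three observations remove these steps.

1. The state estimates of all observers fit into polynomial space and are determined by the run. The definitions can therefore be read directly from the run, without guessing or synchronizing other runs.
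2. Cycles need not be disjoint in order to be pumped. Copies of them can be *inserted* into a walk, and no insertion disturbs another.
3. A two-state system can guess a computation of a Turing machine while the observers check it, one for each tape cell and one for the head. This gives all three lower bounds.

The ingredients are classical. State estimates come from the subset construction, as in [13]. Masopust and Yin [10] explore a product of such constructions in polynomial space for modular systems. Our pumping lemma is a variant of the elementary finite-automaton case of the diagonal problem [2]. The layout of our reduction, a disjoint union with one automaton per observer, is due to Cassez [1] and is also used in [15]. Simulating a space-bounded machine by many small components goes back to [6, 7].

### 1.4 Contributions

**Main Theorem.** *When the number of observers is part of the input, verifying co-detectability, co-diagnosability and co-predictability of finite-state automata are PSPACE-complete problems. The upper bounds need no assumption on the automaton. The lower bounds hold for deterministic, deadlock-free automata with one initial state.*

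| | co-detectability | co-diagnosability | co-predictability |
|---|---|---|---|
| upper bound in [15] | PSPACE | PSPACE | PSPACE |
| earlier lower bound | coNP [15] | PSPACE [1] | PSPACE [15] |
| this paper | PSPACE-complete (Thm. 2) | PSPACE-complete (Thm. 4) | PSPACE-complete (Thm. 6) |

The only outside result used in the proof is Savitch's theorem, NPSPACE = PSPACE [12]. We know of no earlier proof that co-detectability is PSPACE-hard.

Section 2 contains the two tools, and Sections 3.1–3.3 prove the Main Theorem. Section 3.4 is a supplement. It derives the cycle criterion of [15, Thm. 1] from the same lemma, with a necessary correction to one definition, and it gives NL upper bounds for any fixed number of observers.

## 2 Preliminaries

We write $\epsilon$ for the empty word and $[1,L]$ for $\{1,\dots,L\}$. Prefixes are finite. Graphs are directed and may have parallel edges. A *cycle* is a nonempty closed walk, not necessarily simple.

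### 2.1 Finite-state automata

A *finite-state automaton* (FSA) is a tuple $\mathcal S=(X,T,X_0,\delta,\Sigma,\ell)$. Here $X$, $T$ and $\Sigma$ are finite sets of states, events and outputs, $X_0\subseteq X$ is the set of initial states, $\delta\subseteq X\times T\times X$ is the set of transitions, and $\ell:T\to\Sigma\cup\{\epsilon\}$ is the labeling. Events labeled $\epsilon$ are *unobservable*. Different events may have the same label.

The FSA is *deterministic* if each state has at most one outgoing transition per event, and *deadlock-free* if each state has an outgoing transition. A *run* is a finite or infinite walk from an initial state. The sets of event sequences of finite and infinite runs are $L(\mathcal S)$ and $L^\omega(\mathcal S)$. A state is *live* if an infinite walk starts there. Equivalently, a walk of length $|X|$ starts there.

There are $L\ge1$ *observers*. Observer $i$ is given by a set $T_i$ of observable events. It sees $O_i(t)=\ell(t)$ for $t\in T_i$ and $O_i(t)=\epsilon$ otherwise, and $O_i$ extends to words letter by letter. For the fault problems, a set $T_f\subseteq T$ of *faults* is also given. A word or walk without faults is *normal*.

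### 2.2 The estimate graph

The *estimate* of observer $i$ after $u\in T^*$ is
$$M_i(u)=\{y\in X: x_0\xrightarrow{w}y\text{ for some }x_0\in X_0\text{ and some }w\text{ with }O_i(w)=O_i(u)\}.$$
The *normal estimate* $M_i^{\mathsf n}(u)$ is defined in the same way, with $w$ required to be normal.

For $Y\subseteq X$ and $t\notin T_i$, put $\Delta_i(Y,t)=Y$. For $t\in T_i$, let $\Delta_i(Y,t)$ consist of the states reached from $Y$ by one event of $T_i$ with label $\ell(t)$, followed by any number of events outside $T_i$. Then
$$M_i(ut)=\Delta_i(M_i(u),t).\tag{1}$$
For $t\notin T_i$ this is immediate. For $t\in T_i$, cut $w$ just before its last event in $T_i$.

The *estimate graph* $G$ has vertex set $X\times(2^X)^L$, of size
$$N=|X|\,2^{L|X|}.$$
Its initial vertices are $(x_0,M_1(\epsilon),\dots,M_L(\epsilon))$ with $x_0\in X_0$. Its edges are
$$(x,Y_1,\dots,Y_L)\xrightarrow{t}(x',\Delta_1(Y_1,t),\dots,\Delta_L(Y_L,t)),\qquad (x,t,x')\in\delta .$$
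By (1), the walks from initial vertices are exactly the runs of $\mathcal S$ annotated with their estimates. When the run has reached $x$ by $u$, the walk is at $(x,M_1(u),\dots,M_L(u))$.

The graph $G^{\mathsf n}$ is defined likewise with normal estimates, which are updated using only normal transitions. Its first coordinate still uses all transitions. In both graphs a vertex takes $O(L|X|)$ bits, and the initial vertices and the successors of a vertex are computable in polynomial time.

### 2.3 Inserting cycles

Consider a graph with vertex sets $I,F,B_1,\dots,B_m$ and edge sets $E_1,\dots,E_m$. A *$k$-witness* is a finite walk from $I$ to $F$ that, for every $i$, visits $B_i$ after at least $k$ traversals of edges in $E_i$.

**Lemma 1.** *If the graph has at most $K$ vertices, the following are equivalent.*

- (a) *There is a $k$-witness for every $k$.*
- (b) *There is a $K$-witness.*
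- (c) *Some walk from $I$ to $F$ has the following property. For every $i$, it visits a vertex of a cycle containing an edge of $E_i$, and it visits $B_i$ then or later.*

*Proof.* (a)⇒(b) is immediate.

(b)⇒(c). Take a $K$-witness and fix $i$. List its first vertex and the endpoints of its first $K$ traversals of edges in $E_i$. Two of these $K+1$ vertices coincide, and the segment between them is a cycle containing an edge of $E_i$. The visit to $B_i$ comes no earlier.

(c)⇒(a). For each $i$, mark the position at which the walk meets the $i$-th cycle. Follow the walk, and at each mark go $k$ times around the corresponding cycle before continuing. Marks at the same position are treated one after another. Each detour returns to its starting vertex, so the rest of the walk is still traversed, including the visit to $B_i$. The result is a $k$-witness. ∎

## 3 Main results

In each verification problem the input consists of $\mathcal S$, the sets $T_1,\dots,T_L$ and, where relevant, $T_f$. Definitions 1–3 are those of [15], written in terms of estimates. Each asks for a delay $k\in\mathbb N$. We say that $k$ *works* if it meets the requirement, and *fails* otherwise.

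### 3.1 Co-detectability

#### 3.1.1 Formulation

**Definition 1.** $\mathcal S$ is *co-detectable* if there is $k$ with the following property. For every $s\in L^\omega(\mathcal S)$ there is $i\in[1,L]$ such that $|M_i(u)|=1$ for all prefixes $u$ of $s$ with $|O_i(u)|\ge k$.

As in [15], an observer that sees fewer than $k$ outputs along $s$ meets the requirement vacuously. The estimates in the definition are never empty, since they contain the actual state.

#### 3.1.2 Equivalent condition

**Theorem 1.** *An FSA is co-detectable if and only if the delay $N$ works.*

*Proof.* In $G$, let $I$ be the set of initial vertices and $F$ the set of vertices whose first coordinate is live. Let $E_i$ consist of the edges with event in $T_i$, and $B_i$ of the vertices with $|Y_i|\ge2$.

By definition, $k$ fails exactly when some infinite walk from $I$ visits each $B_i$ after at least $k$ edges of $E_i$. Cutting such a walk after these $L$ visits gives a $k$-witness. Conversely, a $k$-witness extends to such a walk because it ends in $F$. By Lemma 1, every delay fails if and only if $N$ fails. ∎

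#### 3.1.3 Complexity analysis

**Theorem 2.** *Verifying co-detectability is in PSPACE. It is PSPACE-hard for deterministic, deadlock-free FSAs with one initial state.*

*Proof. Membership.* Guess an $N$-witness edge by edge. Store the current vertex and, for each $i$, a flag and a binary counter of the edges in $E_i$, capped at $N$. Raise flag $i$ when counter $i$ equals $N$ and $|Y_i|\ge2$. Accept when all flags are raised and the first coordinate is live. This takes polynomial space. The claim follows from Theorem 1, Savitch's theorem and the closure of PSPACE under complement.

*Hardness.* Fix a language in PSPACE. It is decided by a deterministic one-tape Turing machine that always halts and that, on input $z$, stays within cells $1,\dots,n$, where $n\ge1$ is a fixed polynomial in $|z|$. Put $L=n+1\ge2$.

Let $\Gamma$ be the set of triples $(p,q,a)$ for which the machine has an instruction $(q,a)\mapsto(q',a',d)$ and $p,p+d\in[1,n]$. This letter stands for the step in which the machine, in state $q$, reads $a$ in cell $p$. Define partial deterministic automata over $\Gamma\cup\{\#\}$ as follows.

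- For $p\in[1,n]$, the state of $A_p$ is the symbol in cell $p$. A letter $(p,q,a)$ can be read only in state $a$ and leads to $a'$. The letters for other cells, and $\#$, are self-loops at every state.
- The state of $A_L$ is the pair of head position and control state. A letter $(p,q,a)$ can be read only in state $(p,q)$ and leads to $(p+d,q')$. The letter $\#$ can be read only when the control state is the accepting halting state, and it is then a self-loop.

Start these automata in the initial configuration for $z$, and let $c\in\Gamma^*$ be the sequence of steps of the computation. In a configuration of this computation, the only letter that all automata can read is the next step, and reading it produces the next configuration. After acceptance the only such letter is $\#$, and after rejection there is none. Hence the set $W$ of words readable in all of $A_1,\dots,A_L$ is
$$W=\begin{cases}\text{the set of prefixes of }c\,\#^\omega&\text{if $z$ is accepted,}\\ \text{the set of prefixes of }c&\text{if $z$ is rejected.}\end{cases}\tag{2}$$

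Let $A_0$ have initial state $h$, a second state $h'$, and transitions
$$h\xrightarrow{\gamma}h\quad(\gamma\in\Gamma),\qquad h\xrightarrow{\#}h',\qquad h'\xrightarrow{\#}h'.$$

To obtain the FSA $\mathcal S_z$, take the disjoint union of $A_0,\dots,A_L$, with the letters as labels. Add a new state, the only initial one, with an unobservable transition to the start of each $A_j$. Add an unobservable self-loop at every state of $A_1,\dots,A_L$. Give every transition its own event. Observer $i$ sees exactly the lettered transitions of $A_0$ and $A_i$.

This FSA is deterministic, deadlock-free and computable in polynomial time. A run that shows anything to observer $i$ must have entered $A_0$ or $A_i$. This gives the following fact.

> $(*)$ Suppose a run enters $A_0$ and reads $\sigma\ne\epsilon$. Then every observer sees $\sigma$. The other runs that observer $i$ confuses with it are exactly the runs that read $\sigma$ in $A_i$.

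In particular, the estimate of observer $i$ after this run is a singleton if and only if $A_i$ cannot read $\sigma$.

If $z$ is accepted, the run reading $c\,\#^\omega$ in $A_0$ makes every delay fail, by (2).

If $z$ is rejected, the delay $|c|+1$ works. Indeed, an infinite run entering $A_j$ with $j\ge1$ shows nothing to an observer $i\ne j$. For an infinite run entering $A_0$, the first $|c|+1$ letters form a word outside $W$. Some $A_i$ with $i\ge1$ can read neither this word nor any extension of it, so observer $i$ knows the state from then on.

Thus $\mathcal S_z$ is co-detectable if and only if $z$ is rejected. Since PSPACE is closed under complement, hardness follows. ∎

### 3.2 Co-diagnosability

#### 3.2.1 Formulation

**Definition 2.** $\mathcal S$ is *co-diagnosable* if there is $k$ with the following property. Whenever $ss'\in L(\mathcal S)$, $s$ ends with a fault and $|s'|\ge k$, there is $i\in[1,L]$ with $M_i^{\mathsf n}(ss')=\emptyset$.

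The last condition says that every run with observation $O_i(ss')$ contains a fault.

#### 3.2.2 Equivalent condition

**Theorem 3.** *An FSA is co-diagnosable if and only if the delay $N$ works.*

*Proof.* The delay $k$ fails exactly when some walk of $G^{\mathsf n}$ from an initial vertex takes a faulty edge, continues for at least $k$ more edges, and ends with all $Y_i$ nonempty. Apply Lemma 1 with $m=1$. Take for $I$ the endpoints of reachable faulty edges, for $E_1$ all edges, and for $B_1=F$ the vertices with all $Y_i$ nonempty. ∎

#### 3.2.3 Complexity analysis

**Theorem 4.** *Verifying co-diagnosability is in PSPACE. It is PSPACE-hard for deterministic, deadlock-free FSAs with one initial state.*

*Proof.* For membership, guess the walk just described for $k=N$, using one binary counter, and conclude as in Theorem 2.

For hardness, take $\mathcal S_z$ and let the event $f$ of the self-loop at $h'$ be the only fault. A faulty run enters $A_0$ and reads a word $\sigma$ containing $\#$. By $(*)$, all its normal estimates are nonempty if and only if $\sigma\in W$. If $z$ is rejected, this never happens, so the delay $0$ works. If $z$ is accepted, the run reading $c\,\#^{k+2}$ in $A_0$ makes $k$ fail, for every $k$. ∎

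### 3.3 Co-predictability

#### 3.3.1 Formulation

**Definition 3.** $\mathcal S$ is *co-predictable* if there is $k$ with the following property. Every $s\in L(\mathcal S)$ ending with a fault has a normal prefix $s'$ such that, for some $i\in[1,L]$, no normal walk of length $k$ starts in $M_i^{\mathsf n}(s')$.

The last condition says that if $uv\in L(\mathcal S)$, $u$ is normal, $O_i(u)=O_i(s')$ and $|v|\ge k$, then $v$ contains a fault.

#### 3.3.2 Equivalent condition

Let $D$ be the set of states at which an infinite normal walk starts.

**Theorem 5.** *An FSA is not co-predictable if and only if there are a normal word $u$ and a fault $f$ such that $uf\in L(\mathcal S)$ and $M_i^{\mathsf n}(u)\cap D\neq\emptyset$ for every $i\in[1,L]$.*

*Proof.* If a delay works, so do all larger delays. We may therefore assume $k\ge|X|$. The last condition of Definition 3 then reads $M_i^{\mathsf n}(s')\cap D=\emptyset$.

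If $M_i^{\mathsf n}(u)$ meets $D$, then so does $M_i^{\mathsf n}(s')$ for every prefix $s'$ of $u$. To see this, take a normal run with observation $O_i(u)$ that ends in $D$, and stop it when it has shown $O_i(s')$. The state reached is again in $D$.

So for each $s$ it suffices to test its longest normal prefix $u$. These prefixes are exactly the normal words $u$ with $uf\in L(\mathcal S)$ for some fault $f$. ∎

#### 3.3.3 Complexity analysis

**Theorem 6.** *Verifying co-predictability is in PSPACE. It is PSPACE-hard for deterministic, deadlock-free FSAs with one initial state.*

*Proof.* The set $D$ is computable in polynomial time. Guess a normal walk in $G^{\mathsf n}$ from an initial vertex to a vertex $(x,Y_1,\dots,Y_L)$ such that a fault can occur at $x$ and every $Y_i$ meets $D$. Membership follows from Theorem 5 as before.

For hardness, take $\mathcal S_z$ with the same fault $f$. The normal runs that can be continued by $f$ are those reading a word $w\#$, $w\in\Gamma^*$, in $A_0$. They end in $h'\notin D$, while every state of $A_1,\dots,A_L$ lies in $D$ because of its self-loop. By $(*)$ and Theorem 5, $\mathcal S_z$ is not co-predictable if and only if some $w\#$ belongs to $W$. By (2), this means that $z$ is accepted. ∎

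The label of $f$ plays no role in this last proof, so there $f$ may also be made unobservable. Theorems 2, 4 and 6 together are the Main Theorem.

### 3.4 Concurrent composition and a fixed number of observers

For fixed $L$, the concurrent composition of [15] has polynomial size, which $G$ does not. Lemma 1 applies to it as well, and gives the cycle criterion and the NL bounds of [15].

Let $C$ have vertices $(x,y_1,\dots,y_L)\in X\times(X\cup\{\diamond\})^L$, initial vertices $X_0^{L+1}$, and three kinds of edges. Coordinates that are not mentioned stay unchanged.

- In a *system edge*, $x$ takes a transition with some event $t$. At the same time, each $y_i\ne\diamond$ with $t\in T_i$ takes a transition with an event of $T_i$ labeled $\ell(t)$.
- In a *silent edge*, one $y_i\neq\diamond$ takes a transition with an event outside $T_i$.
- In a *retiring edge*, one $y_i\notin\{x,\diamond\}$ is replaced by $\diamond$.

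Without $\diamond$, this is the composition of [15]. The retiring rule differs from the one used there, for the reason given in Remark 1. Let $E_i$ be the set of system edges with event in $T_i$ and $y_i\ne\diamond$.

**Theorem 7.** *An FSA is not co-detectable if and only if $C$ has a walk from an initial vertex to some $(x,\diamond,\dots,\diamond)$ with $x$ live that meets, for every $i$, a cycle containing an edge of $E_i$.*

Going once around each cycle where it is met produces the chain of $L$ successive cycles in [15, Thm. 1].

*Proof.* Let $I$ be the set of initial vertices, and let $F=B_1=\dots=B_L$ be the set of end vertices allowed in the statement. The stated condition is (c) of Lemma 1. It therefore suffices to show that a $k$-witness exists if and only if $k$ fails.

Take a $k$-witness, and let $u$ be the event sequence of the system when coordinate $i$ retires. Until then, coordinate $i$ has followed a run with observation $O_i(u)$. So $x$ and $y_i$ are distinct elements of $M_i(u)$. All edges in $E_i$ come before this moment, so $|O_i(u)|\ge k$. The system's run extends to an infinite one, and hence $k$ fails.

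Conversely, take an infinite run on which $k$ fails, with prefixes $u_i$ such that $|O_i(u_i)|\ge k$ and $|M_i(u_i)|\ge2$. Choose a run $\rho_i$ with observation $O_i(u_i)$ whose last state differs from the state of the system after $u_i$. Let the system follow its run. Let coordinate $i$ follow $\rho_i$, taking silent edges as early as possible, and retire it once both $u_i$ and $\rho_i$ are complete. Stopping after the last retirement gives a $k$-witness. ∎

**Corollary 1.** *For every fixed $L$, the three verification problems are in NL, with no assumption on the FSA.*

*Proof.* We use NL = coNL [5, 14]. For fixed $L$, vertices of $C$ and counters up to $K=(|X|+1)^{L+1}$ take logarithmic space. Liveness and membership in $D$ are certified by guessing $|X|$ transitions. By Lemma 1 and the preceding proof, failure of co-detectability is certified by guessing a $K$-witness in $C$.

For the fault problems, remove $\diamond$ and allow $y_1,\dots,y_L$ only normal transitions. Consider the walks from initial vertices along which the system performs a given run $x_0\xrightarrow{u}x$. By the interleaving just used, their end vertices form exactly the set $\{x\}\times M_1^{\mathsf n}(u)\times\dots\times M_L^{\mathsf n}(u)$.

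So a delay $k$ fails for co-diagnosability exactly when some walk from an initial vertex has a faulty system edge followed by at least $k$ system edges. By Lemma 1 it is enough to test $k=K$. By Theorem 5, co-predictability fails exactly when a normal walk from an initial vertex reaches a vertex where a fault can occur at $x$ and all $y_i$ lie in $D$. Both kinds of walks can be guessed in logarithmic space. ∎

The case $L=1$ gives the upper bounds of [15, Thms. 3 and 9]; see also [9]. NL-hardness of predictability also follows from Theorem 5. Given a graph with vertices $v$ and $v'$, regard its edges as normal transitions and make $v$ initial. Add a normal loop at $v$ and a faulty loop at $v'$, and make all events unobservable. Predictability then fails exactly when $v'$ is reachable from $v$.

**Remark 1.** In the composition as defined in [15], a step that retires one coordinate retires *every* coordinate different from $x$. With that rule the "only if" part of Theorem 7 is false. Take initial states $p$ and $r'$, the identity labeling, $T_1=\{a,e\}$, $T_2=\{b\}$, and transitions
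$$p\xrightarrow{a}p,\qquad p\xrightarrow{a}q,\qquad p\xrightarrow{e}r,\qquad r\xrightarrow{b}r,\qquad r'\xrightarrow{b}r'.$$
For $k\ge1$ we have $M_1(a^k)=\{p,q\}$ and $M_2(a^keb^k)=\{r,r'\}$. So $a^keb^\omega$ makes $k$ fail, and the FSA is not co-detectable.

On a walk that traverses both required cycles, the system uses the loop at $p$ and later the loop at $r$. Once the system is at $r$, coordinate 1 is at $r$ too unless it has retired. It must therefore retire from a vertex with $x=p$. Coordinate 2 has to survive this step in order to take part in the $b$-cycle, so under the simultaneous rule it is also at $p$. From the $b$-cycle on, it is then at $r$ together with the system, and it can never retire.

Retiring coordinates one at a time removes the problem. The complexity bounds stated in [15] are correct, by the results above.

## 4 Conclusion

With the number of observers in the input, co-detectability, co-diagnosability and co-predictability of FSAs are all PSPACE-complete. For the upper bounds it is enough to annotate runs with their estimates and to insert cycles. For the lower bounds one deterministic, deadlock-free automaton suffices. It has all three properties if the simulated machine rejects, and none of them if the machine accepts. For a fixed number of observers, all three problems are in NL.
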